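\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Quantized Deep Networks as Contractions:\\ A Short Proof of the Quantization-Depth Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide random network whose activation takes only $N$ values forgets the correlation between its inputs over a finite depth scale. We give a short proof of this trade-off, which is due to Blumenfeld, Gilboa and Soudry. In the coordinate $-\log(1-C)$, the slope of the correlation map is the fraction of variance explained by a linear regression. A variable with $N$ values cannot fit a Gaussian exactly, so the map is a contraction. This one observation gives the fixed point, the closed form for the convergence rate, and the optimal rate over all activations and initializations. It also lets us replace the original numerical extrapolation by a proof. For evenly spaced activations the optimal depth scale is asymptotic to $3N^2/(4\log N)$, which corrects the fitted law $N^{1.82}$. For unrestricted levels it is of order $N^2$.
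\end{abstract}

\section{Introduction}

Activations with few levels make a network cheap to run, but rounding loses information at every layer. Blumenfeld, Gilboa and Soudry \cite{BGS} measured this loss at infinite width, through the rate $\chi$ at which the correlation between two inputs approaches its fixed point. They showed that a quantized activation never reaches the critical value $\chi=1$, and they computed $\chi$ in closed form. Maximizing that expression over evenly spaced activations with $N$ levels and no bias defines the optimal depth scale $\xi_N$, to which they fitted the law $\frac12(N+1)^{1.82}$.

Their argument differentiates step functions formally and deduces convexity of the correlation map from a lemma of \cite{Gilboa} by smoothing. It relies on numerical evidence for the effect of the bias when $N>2$, and for the dependence on $N$. We show that a change of coordinate makes all of these steps unnecessary.

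In this paper,
\begin{itemize}
\item We prove that the correlation map is a contraction (section \ref{sec:general}), using one Gaussian identity and the least squares formula. Every quantized activation and every bias variance is covered by the same argument.
\item We recover the closed forms of \cite{BGS}, and show that the optimal value of $1-\chi$ equals the least mean squared error of quantizing a standard Gaussian.
\item We determine the growth of the optimal depth scale (eq.~\ref{eq:growth}). The fit in \cite{BGS} is accurate for moderate $N$ (section \ref{sec:numbers}), but it is false as an asymptotic statement. We prove the correct asymptotics of the same quantity.
\end{itemize}
No proof below depends on a cited result.

\section{Related work}

The correlation map and its depth scale come from \cite{Poole,Schoenholz}. Apart from \cite{BGS}, the closest work expands the activation in Hermite polynomials. By Mehler's formula the map becomes a power series with non-negative coefficients \cite{Daniely}, that is, the generating function of a branching process \cite{Liang}. Convexity then gives the qualitative statement $\chi<1$ at a fixed point below $1$. Joudaki and Hofmann \cite{Joudaki} obtain global convergence rates from this series by distinguishing four cases. These works do not bound $\chi$ in terms of $N$. The number of levels directly controls the slope of the map at $0$, but convexity makes the slope at the fixed point \emph{larger} than this. Our argument uses neither the expansion nor convexity, and bounds the relevant slope at every point at once.

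The ingredients are known. Lemma \ref{lem:identity} is a form of Price's theorem \cite{Price}, and its proof is the heat flow computation behind the local and reverse Poincar\'e inequalities \cite{BGL}. Conditioning on part of a Gaussian and bounding the remaining first moment is an idea used by Eldan \cite{Eldan} for noise stability. The equivalence between maximal correlation and minimal quantization error appears in \cite{Slawski} and, in general form, in \cite[Theorem 1]{Drach}. The errors themselves were studied by Lloyd \cite{Lloyd} and Max \cite{Max}. Their asymptotics go back to Panter and Dite \cite{Panter} for free levels and to Hui and Neuhoff \cite{Hui} for evenly spaced ones, and Lemma \ref{lem:error} reproves the part that we need. What we have not seen elsewhere is the contraction argument, and the sharp form of the trade-off that follows from it.

\section{Preliminaries: the mean field correlation map}

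Throughout, $Z$ and $W$ are independent standard Gaussians with density $\gamma$ and distribution function $\Phi$. A quantized activation with $N\ge2$ levels is a staircase
\[
\phi(x)=A+\sum_{i=1}^{N-1}h_iH(x-g_i),\qquad h_i>0,\quad g_1<\dots<g_{N-1},
\]
where $H$ is the indicator of $[0,\infty)$. We write $S$ for its set of values. It is \emph{constant-spaced} if $h_i=h$, $g_i=D(i-N/2)$ and $A=-(N-1)h/2$ for some $h,D>0$.

Consider a fully connected network of width $n$, with independent weights $\mathcal N(0,\sigma_w^2/n)$ and biases $\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$. As in \cite{BGS}, we work at infinite width and with the variance of the pre-activations at a fixed point $Q^*>0$:
\begin{equation}\label{eq:Q}
Q^*=\sigma_w^2\,\E\,\phi(\sqrt{Q^*}Z)^2+\sigma_b^2 .
\end{equation}
By an \emph{initialization} we mean any such triple $(\sigma_w,\sigma_b,Q^*)$. Put
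\[
f(z)=\phi(\sqrt{Q^*}z),\qquad \tilde g_i=g_i/\sqrt{Q^*},\qquad \kappa=\sigma_w^2/Q^* .
\]
One layer sends the correlation $C$ between two inputs to
\[
\M(C)=\kappa\,\E f(Z_1)f(Z_2)+\sigma_b^2/Q^*,
\]
where $Z_1,Z_2$ are standard Gaussians with correlation $C$. For $|C|<1$ their joint density is
\[
\gamma_C(x,y)=\frac{1}{2\pi\sqrt{1-C^2}}\exp\left[-\frac{x^2-2Cxy+y^2}{2(1-C^2)}\right].
\]
Eq.~\ref{eq:Q} says that $\M(1)=1$. Following \cite{BGS} we study $\M$ on $[0,1]$. The convergence rate at a stable fixed point $C^*$ is $\chi=\M'(C^*)$, and the depth scale is $\xi=-1/\log\chi$.

We split each pre-activation into a part $\sqrt C\,W$ that the two inputs share and a part $\sqrt{1-C}\,Z$ that they do not.

\begin{lemma}\label{lem:identity}
Let $C\in[0,1)$ and $Y=f(\sqrt C\,W+\sqrt{1-C}\,Z)$. Then $\M(C)\in[0,1)$, and
\begin{equation}\label{eq:identity}
1-\M(C)=\kappa\,\E\big[\Var(Y\mid W)\big],\qquad
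(1-C)\,\M'(C)=\kappa\,\E\big[\Cov(Z,Y\mid W)^2\big].
\end{equation}
Explicitly,
\begin{equation}\label{eq:slope}
\M'(C)=\kappa\sum_{i,j}h_ih_j\,\gamma_C(\tilde g_i,\tilde g_j)>0 .
\end{equation}
\end{lemma}
The proof is a single integration by parts argument, given in Appendix \ref{app:identity}. At $C=C^*$, eq.~\ref{eq:slope} is eq.~15 of \cite{BGS}.

\section{Signal propagation with quantized activations as a contraction}

Let $t=-\log(1-C)$, which maps $[0,1)$ onto $[0,\infty)$. In this coordinate a layer acts by
\[
F(t)=-\log\big(1-\M(1-e^{-t})\big).
\]
By Lemma \ref{lem:identity} and the chain rule, $F$ maps $[0,\infty)$ into itself and
\begin{equation}\label{eq:key}
F'(t)=\frac{(1-C)\,\M'(C)}{1-\M(C)}
=\frac{\E\big[\Cov(Z,Y\mid W)^2\big]}{\E\big[\Var(Y\mid W)\big]}.
\end{equation}
At a fixed point $1-C=1-\M(C)$, so this ratio equals $\chi$. The hyperparameters now enter only through the positions of the steps of $f$.

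\subsection{Warm-up: the sign function}

For $\phi=\operatorname{sign}$ we have $\kappa=\sigma_w^2/(\sigma_w^2+\sigma_b^2)$. Write $C=\cos\theta$ with $\theta\in(0,\pi/2]$. Eq.~\ref{eq:slope} gives $\M'(C)=2\kappa/(\pi\sin\theta)$, and integrating from $C$ to $1$ gives $1-\M(C)=2\kappa\theta/\pi$. Hence
\[
F'(t)=\frac{1-\cos\theta}{\theta\sin\theta}=\frac{\tan(\theta/2)}{\theta}\le\frac2\pi ,
\]
with equality only at $C=0$. That point is fixed exactly when $\kappa=1$. Thus $\chi\le2/\pi$, with equality if and only if $\sigma_b=0$. This is the result that \cite[Appendix L.1]{BGS} obtains by implicit differentiation.

\subsection{Activations with $N$ levels}\label{sec:general}

For a set $T\subset\mathbb R$, let $\err(T)=\E\dist(Z,T)^2$ be the error of rounding a Gaussian to $T$. Let $G_d=\{d(k-\frac{N+1}{2}):k=1,\dots,N\}$ be the centered grid of spacing $d$. Define
\[
\delta(S)=\inf_{a,b\in\mathbb R}\err(aS+b),\qquad
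\Delta_N=\inf_{|T|\le N}\err(T),\qquad
U_N=\inf_{d>0}\err(G_d).
\]
These numbers do not involve the network. They are estimated directly in Appendix \ref{app:error}.

\begin{lemma}\label{lem:error}
For all $N\ge2$ we have $\pi/(6N^2)\le\Delta_N\le6\pi^2/N^2$. As $N\to\infty$, both $U_N$ and $\delta(\{1,\dots,N\})$ are asymptotic to $4\log N/(3N^2)$.
\end{lemma}

Let $\chi_{\max}(N)$ be the supremum of $\chi$ over constant-spaced activations with $N$ levels and initializations with $\sigma_b=0$. This is the quantity evaluated in \cite{BGS}. Let $\overline\chi(N)$ be the supremum over all activations with $N$ levels and all initializations. Let $\xi_N$ and $\overline\xi_N$ be the corresponding depth scales.

\begin{theorem}[Quantization-depth trade-off]\label{thm:main}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] For every activation with $N$ levels and every initialization, $\M$ has exactly one fixed point $C^*$ in $[0,1)$. It attracts all of $[0,1)$, and
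\[
0<\chi\le1-\delta(S)\le1-\frac{\pi}{6N^2}.
\]
In particular the fixed point $1$ is unstable, and $\chi=1$ cannot be attained.
\item[(b)] If $\sigma_b=0$ and $\E f(Z)=0$, then $C^*=0$ and
\begin{equation}\label{eq:closed}
\chi=\frac{\big(\sum_ih_i\gamma(\tilde g_i)\big)^2}
{\sum_{i,j}h_ih_j\,\Phi(-\max(\tilde g_i,\tilde g_j))\,\Phi(\min(\tilde g_i,\tilde g_j))}.
\end{equation}
\item[(c)] The optimal rates are $\chi_{\max}(N)=1-U_N$ and $\overline\chi(N)=1-\Delta_N$. The second supremum is unchanged if we require $\sigma_b=0$. Moreover,
\begin{equation}\label{eq:growth}
\xi_N\sim\frac{3N^2}{4\log N},\qquad
\frac{N^2}{6\pi^2}-1\le\overline\xi_N\le\frac{6N^2}{\pi}.
\end{equation}
\end{enumerate}
\end{theorem}

Eq.~\ref{eq:closed} is eq.~16 of \cite{BGS}, where the centering $\E f(Z)=0$ is implicit. Constant-spaced activations are always centered, and for them the formula becomes eq.~17 of that paper.

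\begin{proof}
For any bounded non-constant random variable $Y$, least squares gives
\begin{equation}\label{eq:ls}
\min_{a,b}\E(Z-aY-b)^2=1-\frac{\Cov(Z,Y)^2}{\Var Y},
\end{equation}
attained at $a=\Cov(Z,Y)/\Var Y$ and $b=-a\,\E Y$.

(a) If $Y$ takes values in $S$, then $aY+b$ takes values in $aS+b$, so the left side of eq.~\ref{eq:ls} is at least $\delta(S)$. That is,
\[
\Cov(Z,Y)^2\le(1-\delta(S))\Var Y .
\]
Apply this conditionally on $W$ in eq.~\ref{eq:key}. It gives $0<F'\le1-\delta(S)$ on all of $[0,\infty)$. Since $\delta(S)\ge\Delta_N\ge\pi/(6N^2)$, the map $F$ is a contraction. It therefore has a unique fixed point $t^*$, every orbit converges to it, and $\chi=F'(t^*)$ obeys the stated bound.

(b) Here $\M(0)=\kappa(\E f(Z))^2=0$, so $C^*=0$, and eq.~\ref{eq:key} reads
\begin{equation}\label{eq:corr}
\chi=\Cov(Z,f(Z))^2/\Var f(Z).
\end{equation}
Expand $f$ into its steps, using $\Cov(Z,H(Z-g))=\gamma(g)$ and, for $g\le g'$,
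\[
\Cov\big(H(Z-g),H(Z-g')\big)=\Phi(g)\Phi(-g').
\]

(c) Part (a) gives $\overline\chi(N)\le1-\Delta_N$. For a constant-spaced activation with $\sigma_b=0$, eqs.~\ref{eq:ls} and \ref{eq:corr} give $1-\chi=\E(Z-af(Z))^2$ for some $a>0$. As $af$ takes values in $G_{ah}$, we get $\chi_{\max}(N)\le1-U_N$.

Conversely, let $q$ round to the nearest point of an $N$-point set $T$. Take $\phi=q-\E q(Z)$, $\sigma_b=0$ and $\sigma_w^2=1/\Var q(Z)$. Then $Q^*=1$ solves eq.~\ref{eq:Q}, and eqs.~\ref{eq:ls} and \ref{eq:corr} give
\[
1-\chi\le\E(Z-q(Z))^2=\err(T).
\]
If $T=G_d$, this activation is constant-spaced. Taking the infimum over $d$, or over $T$, proves the two equalities. Finally, $1/\varepsilon-1\le-1/\log(1-\varepsilon)\le1/\varepsilon$ for $0<\varepsilon<1$, so Lemma \ref{lem:error} gives eq.~\ref{eq:growth}.
\end{proof}

\section{Comparison with numerical results}\label{sec:numbers}

By Theorem \ref{thm:main}(c), the numbers computed in \cite{BGS} are the errors of optimal uniform quantizers, which Max tabulated in 1960 \cite{Max}. The table compares his values, rounded, with the fit $1-\chi_{\max}(N)\approx e^{0.71}(N+1)^{-1.82}$ from eq.~18 of \cite{BGS}. It is a consistency check and plays no part in the proof.

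\begin{center}
\begin{tabular}{lcccc}
\toprule
$N$ & 4 & 8 & 16 & 32\\
\midrule
$e^{0.71}(N+1)^{-1.82}$ & 0.1087 & 0.0373 & 0.0117 & 0.0035\\
$U_N=1-\chi_{\max}(N)$ & 0.1188 & 0.0374 & 0.0115 & 0.0035\\
$\Delta_N=1-\overline\chi(N)$ & 0.1175 & 0.0345 & 0.0095 & 0.0025\\
\bottomrule
\end{tabular}
\end{center}

The fit is good in this range. On logarithmic axes the curve $N^2/\log N$ has slope $2-1/\log N$, which approaches $2$ very slowly and is still about $1.82$ at $N=256$. Such a curve is hard to distinguish from a power law by regression.

\section{Discussion}

The trade-off between quantization and depth reduces to the fact that $N$ numbers cannot represent a Gaussian exactly. The contraction also gives a bound at every finite depth, with no linearization. Since $C=1-e^{-t}$ is $1$-Lipschitz in $t\ge0$, the iterates of $\M$ from any $C^{(0)}\in[0,1)$ satisfy
\[
|C^{(l)}-C^*|\le(1-\delta(S))^l\,\left|\log\frac{1-C^{(0)}}{1-C^*}\right|.
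\]

The bound depends on the levels of the activation and not on its offsets. If the steps have equal heights, then $\delta(S)=\delta(\{1,\dots,N\})\sim U_N$, so no choice of offsets or bias improves on $\xi_N$ by more than a factor $1+o(1)$. This accounts for the search in \cite[Appendix G]{BGS}, which varied the offsets at equal heights and found no gain. Unequal heights do help, by a factor of order $\log N$. Stochastic rounding obeys the same upper bound as deterministic rounding (Appendix \ref{app:ext}).

As in \cite{BGS}, the analysis concerns infinite width and a variance that has reached a fixed point. The relation $L_{\max}\approx6\xi$ between the depth scale and the maximal trainable depth is an experimental finding of \cite{Schoenholz,BGS}, and we do not prove it. To the extent that it holds, Theorem \ref{thm:main} gives $L_{\max}\approx6/U_N$ for constant-spaced activations with many levels.

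\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BGS} Y.~Blumenfeld, D.~Gilboa, and D.~Soudry. A mean field theory of quantized deep networks: The quantization-depth trade-off. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1906.00771.

\bibitem{Daniely} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Drach} D.~Drach, T.~Berg, O.~Ordentlich, and O.~Shayevitz. Maximal correlation under cardinality constraints. arXiv:2608.16397, 2026.

\bibitem{Eldan} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Inventiones Mathematicae}, 201, 2015. arXiv:1307.2781.

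\bibitem{Gilboa} D.~Gilboa, B.~Chang, M.~Chen, G.~Yang, S.~S. Schoenholz, E.~H. Chi, and J.~Pennington. Dynamical isometry and a mean field theory of LSTMs and GRUs. arXiv:1901.08987, 2019.

\bibitem{Hui} D.~Hui and D.~L. Neuhoff. Asymptotic analysis of optimal fixed-rate uniform scalar quantization. \emph{IEEE Transactions on Information Theory}, 47(3), 2001.

\bibitem{Joudaki} A.~Joudaki and T.~Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.

\bibitem{Liang} T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

\bibitem{Lloyd} S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28(2), 1982.

\bibitem{Max} J.~Max. Quantizing for minimum distortion. \emph{IRE Transactions on Information Theory}, 6(1), 1960.

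\bibitem{Panter} P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE}, 39(1), 1951.

\bibitem{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Price} R.~Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4(2), 1958.

\bibitem{Schoenholz} S.~S. Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein. Deep information propagation. arXiv:1611.01232, 2016.

\bibitem{Slawski} M.~Slawski and P.~Li. Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements. arXiv:1607.02649, 2016.

\end{thebibliography}

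\appendix
\part*{Appendix}

\section{Proof of Lemma \ref{lem:identity}}\label{app:identity}

Define
\[
u(C,x)=\E f(x+\sqrt{1-C}\,Z)=A+\sum_ih_i\,\Phi\left(\frac{x-\tilde g_i}{\sqrt{1-C}}\right).
\]
Then $\E[Y\mid W]=u(C,\sqrt C\,W)$. Two copies of $\sqrt C\,W+\sqrt{1-C}\,Z$ with the same $W$ and independent $Z$ have correlation $C$. Together with eq.~\ref{eq:Q}, this gives
\[
\M(C)=\kappa\,\E\,u(C,\sqrt C\,W)^2+\sigma_b^2/Q^*\ge0,\qquad 1=\kappa\,\E Y^2+\sigma_b^2/Q^* .
\]
Subtracting proves the first identity. It also shows that $\M(C)<1$, since $Y$ is not constant given $W$.

For $0<C<1$ the density $p(C,x)$ of $\sqrt C\,W$ satisfies $\partial_Cp=\frac12p_{xx}$, while $\partial_Cu=-\frac12u_{xx}$. Integrating by parts,
\[
\M'(C)=\kappa\,\frac{d}{dC}\int u^2p\,dx
=\kappa\int\Big(-uu_{xx}+\tfrac12(u^2)_{xx}\Big)p\,dx
=\kappa\,\E\,u_x(C,\sqrt C\,W)^2 .
\]
The function $u$ and its derivatives are bounded when $C$ stays away from $1$. This justifies the computation, and extends the result to $C=0$ by continuity.

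Differentiating the Gaussian kernel in the definition of $u$ gives
\[
\sqrt{1-C}\,u_x(C,x)=\E\big[Zf(x+\sqrt{1-C}\,Z)\big].
\]
At $x=\sqrt C\,W$ the right side is $\Cov(Z,Y\mid W)$, which proves the second identity.

Finally, $u_x(C,\sqrt C\,W)=\sum_ih_i\rho_W(\tilde g_i)$, where $\rho_W$ is the density of $\mathcal N(\sqrt C\,W,1-C)$. The two copies above are independent given $W$, each with density $\rho_W$, so $\E[\rho_W(x)\rho_W(y)]=\gamma_C(x,y)$. This proves eq.~\ref{eq:slope}. \qed

\section{Proof of Lemma \ref{lem:error}}\label{app:error}

\paragraph{Free levels.}
Let $|T|\le N$ and $r_0=\sqrt{\pi/2}/N$. Since $\gamma\le1/\sqrt{2\pi}$, we have $\Pr(\dist(Z,T)\le r)\le r/r_0$. Hence
\[
\err(T)\ge\int_0^{r_0}2r\,(1-r/r_0)\,dr=\frac{\pi}{6N^2}.
\]
This is the only part of the lemma that Theorem \ref{thm:main} needs before eq.~\ref{eq:growth}.

For the upper bound, let $m=\lceil N/2\rceil$ and $T=\{\tan\frac{k\pi}{2m}:|k|<m\}$, which has $2m-1\le N$ points. Round $\arctan z$ toward zero to a multiple of $\pi/(2m)$. The mean value theorem then gives $\dist(z,T)\le(1+z^2)\pi/N$, and $\E(1+Z^2)^2=6$.

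\paragraph{Evenly spaced levels.}
For an infinite lattice $\Lambda=b+d\mathbb Z$,
\[
\err(\Lambda)=\int_{-d/2}^{d/2}x^2\sum_{k\in\mathbb Z}\gamma(b+kd+x)\,dx .
\]
The Riemann sum $d\sum_k\gamma(b+kd+x)$ differs from $1$ by at most $d\int|\gamma'|\le d$. Therefore
\begin{equation}\label{eq:lattice}
(1-d)\,d^2/12\le\err(\Lambda)\le(1+d)\,d^2/12 .
\end{equation}
Put $R=2\sqrt{\log N}$ and $d_N=2R/N$, so that $d_N^2/12=4\log N/(3N^2)$. Since $\delta(\{1,\dots,N\})\le U_N$, it suffices to bound $U_N$ from above and $\delta(\{1,\dots,N\})$ from below.

On $[-R,R]$, the distance to $G_{d_N}$ equals the distance to the lattice that extends it. At $|z|=R+s$ with $s\ge0$ the distance is $s+d_N/2$, and $\gamma(R+s)\le N^{-2}\gamma(s)$. So
\[
U_N\le(1+d_N)\,d_N^2/12+N^{-2}\,\E(|Z|+d_N/2)^2=(1+o(1))\,d_N^2/12 .
\]

Now fix $\lambda\in(0,1)$, and let $T$ be any progression of $N$ terms with spacing $d\ge0$. If $d<\lambda d_N$, then $T$ has diameter less than $2\lambda R$, so it misses $[\lambda R,\infty)$ or $(-\infty,-\lambda R]$. In that case
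\[
\err(T)\ge\Pr(Z\ge\lambda R+1)\ge\gamma(\lambda R+2)=N^{-2\lambda^2+o(1)},
\]
which exceeds $d_N^2$ for large $N$. If $d\ge\lambda d_N$, then $T$ lies in a lattice of spacing $d/\lfloor d/(\lambda d_N)\rfloor\in[\lambda d_N,2d_N]$. For large $N$, eq.~\ref{eq:lattice} gives
\[
\err(T)\ge(1-2d_N)\,\lambda^2d_N^2/12 .
\]
Both bounds are uniform in $T$. Let $N\to\infty$ and then $\lambda\to1$. \qed

\section{Stochastic rounding and other activations}\label{app:ext}

Neither of the following remarks is needed for Theorem \ref{thm:main}.

\paragraph{Stochastic rounding.}
Suppose a neuron outputs $\phi(x+\eta)$, with noise $\eta$ drawn independently for each neuron and input. Include $\eta$ in $Y$, and average over it in eq.~\ref{eq:Q}, in $\M$ and in $u$. The proof of eq.~\ref{eq:identity} is unchanged, and $Y$ still takes values in $S$. Hence $F$ is again a contraction and $\chi\le1-\delta(S)$. No noise distribution improves on the deterministic optimum $1-\Delta_N$.

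\paragraph{Activations that are not quantized.}
The proof of eq.~\ref{eq:identity} applies to any measurable $\phi$ of polynomial growth, because $u$ and its derivatives then grow polynomially. If $\phi$ is not almost everywhere affine, the Cauchy--Schwarz inequality in eq.~\ref{eq:key} is strict, so $0\le F'<1$. Thus $F(t)-t$ is strictly decreasing, and $\M$ has at most one fixed point $C^*$ in $[0,1)$. If there is one, then $\M(C)<C$ on $(C^*,1)$, so $1$ is unstable. Hence $\M$ has at most one stable fixed point in $[0,1]$. This is the uniqueness statement of \cite[Lemma 1]{BGS}, without the assumption that $\phi$ is odd or convex.

\end{document}
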